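\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\vr}{\varrho}
\newcommand{\kap}{\kappa}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tot}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title[Dividends for many lines under model uncertainty]{Dividends for Many Lines of Business Under Model Uncertainty: An Explicit Solution in the Small-Discount Limit}
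\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an insurer with $d$ lines of business whose surpluses form a $d$-dimensional L\'evy process. Each line can lose money, capital cannot be transferred, and the insurer is wound up when the first line is ruined. The insurer maximizes discounted dividends against an adverse player who pays a Kullback--Leibler penalty for changing the model. We compute the limit of the rescaled value function as the discount rate $\vr$ tends to zero or, equivalently, as the portfolio grows. The formula is explicit for every $d$ and needs no assumption on moments or on the dependence between the lines. Under a profitability condition and Cram\'er's condition, it is accurate to $O(\ln^2(1/\vr))$ for values of order $1/\vr$. The same accuracy is achieved by an explicit strategy in which the weakest line sets the dividend thresholds of all the others. For one Brownian line with positive drift and ambiguity below the liquidation level, we deduce that the optimal threshold is of order $1/\vr$, that its rescaled limit is single-peaked in the ambiguity parameter, and that a logarithmic error cannot be avoided.
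\end{abstract}

\maketitle

\section{Introduction}\label{sec_1}

De Finetti \cite{DeF} proposed to value an insurer by the discounted dividends that it can pay before ruin. For one line of business with a Brownian surplus, the value and the optimal threshold are known in closed form; see Asmussen and Taksar \cite{AT}. Much less is known for several separately capitalized lines. Czarna and Palmowski \cite{CP} and Azcue, Muler, and Palmowski \cite{AMP} considered two lines that share each claim in fixed proportions and pay dividends until one of them is ruined. The latter authors characterized the value as a viscosity solution, described the optimal strategy in a symmetric case, and otherwise relied on a numerical scheme in part of the state space.

These papers take the law of the surplus as known. Chakraborty, Cohen, and Young \cite{CCY} let an adverse player alter the drift of one Brownian line, at the price of a discounted Kullback--Leibler divergence divided by an ambiguity parameter $\kap$. They proved that a threshold strategy is optimal. Their threshold comes from a shooting argument, which gives neither a formula for it nor the direction in which it moves with $\kap$. Other one-dimensional robust dividend problems are treated by Feng, Zhu, and Siu \cite{FZS}, Feng, Siu, and Zhu \cite{FSZ}, and Chen, Park, and Wong \cite{CPW}. B\"auerle and Ja\'skiewicz \cite{BJ} studied the corresponding recursive entropic criterion in discrete time. Boonen, Dela Vega, and Garces \cite{BDG} solved a robust problem for two diffusive lines with costless transfers of capital, which reduce the state to the aggregate surplus. We know of no solution, exact or asymptotic, of a robust dividend problem whose state does not reduce to one dimension.

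Here we ask how much capital model uncertainty requires in each line, and how the lines should coordinate their payments. We consider the game of \cite{CCY}, without running reward, for a L\'evy process $Z$ in $\R^d$, each of whose coordinates can decrease. There are no transfers. When the first line is ruined, the other lines distribute what they hold and the game ends. We keep $\kap$ fixed and let the discount rate $\vr$ tend to zero. This is the same as fixing the discount rate and letting the number of policies grow, a regime in which random fluctuations diversify and model error does not.

The answer depends on $Z$ only through $\Lambda(\eta)=\ln\E[e^{-\eta\cdot Z_1}]$. Let $a=-\Lambda(\kap\one)/\kap$, in which $\one=(1,\dots,1)$, and let $\theta_i(y)$ be the largest $\theta\ge0$ with $\Lambda(\kap\one+\theta e_i)\le-\kap y$. If $a>0$ and every $\theta_i$ is positive on $[0,a)$, set
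\[
S(y)=1+\sum_{j=1}^d\frac{\kap}{\theta_j(y)},\qquad w(y)=\int_0^y\frac{du}{S(u)},\qquad b_i(y)=\int_0^y\frac{\kap\,du}{\theta_i(u)S(u)}.
\]
We prove that the value function $V$ satisfies
\begin{equation}\label{eq:intro}
\lim_{\vr\to0^+}\vr V(x/\vr;\vr)=x_1+\dots+x_d+\max\big\{w(y):0\le y\le a,\ b_i(y)\le x_i\text{ for all }i\big\}.
\end{equation}
In all other cases, the last term is zero and immediate liquidation is asymptotically optimal. Thus, the value of staying in business is determined by the line that stands lowest on the curve $b$. An asymptotically optimal strategy cuts the other lines back to the same point of the curve, up to a small buffer. In particular, a loss in one line triggers dividends from the others.

Limits of risk-sensitive control problems are classically described by deterministic differential games; see Fleming and McEneaney \cite{FM} and Atar, Dupuis, and Shwartz \cite{ADS1}. Such games have been solved for tandem queues \cite{ADS2}, for a multiclass queue \cite{AC}, and for lifetime ruin \cite{BC}. We work directly with the stochastic game, and so obtain error bounds. The upper bound uses Esscher transforms along the supporting hyperplanes of \eqref{eq:intro}. For the lower bound, we mix the exponential martingales that belong to all the supporting hyperplanes. Mixing exponential martingales is the method of Robbins and Siegmund \cite{RS}, and Dupuis and Wang \cite{DW} used exponential weights to smooth a minimum of affine subsolutions. What is specific to our problem is the choice of the mixing measure. It makes the first-order error cancel by an integration by parts, which brings the loss down to a power of $\ln(1/\vr)$.

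Our results can be summarized as follows. We
\begin{itemize}\itemsep0em
\item identify the limit of the value function in every dimension, without moment assumptions (Theorem \ref{thm_main});
\item give a strategy that is optimal up to $O(\ln^2(1/\vr))$, uniformly in the initial surplus, when $a>0$ and Cram\'er's condition holds, and up to $O(\ln(1/\vr))$ if also $\theta_i(a)>0$ for every $i$ (Theorem \ref{thm_main});
\item show that, for one line that satisfies Cram\'er's condition, the limiting threshold first rises and then falls with $\kap$ (Theorem \ref{thm_one});
\item locate the optimal threshold of \cite{CCY}, prove that it need not be monotone in $\kap$, and show that an error of order $\ln(1/\vr)$ does occur (Theorem \ref{thm_BM});
\item show that one constant threshold per line can lose an amount of order $1/\vr$, even for independent Brownian lines (Theorem \ref{thm_const}).
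\end{itemize}
We do not identify an exactly optimal strategy for $d\ge2$, and we do not know whether the square of the logarithm is ever necessary.

Section \ref{sec_2} sets up the game. Section \ref{sec_3} constructs the strategy and proves the main theorem. Section \ref{sec_4} examines how the thresholds depend on ambiguity and on the other lines.

\section{The stochastic model}\label{sec_2}

For $x\in\R^d$, we write $\tot{x}=x_1+\dots+x_d$. Inequalities, minima, and positive parts of vectors are taken coordinatewise, and $e_1,\dots,e_d$ are the unit vectors.

\subsection{The game}

Let $(\Omega,\calF,\F,\PP)$ satisfy the usual conditions, and let $Z=(Z^1,\dots,Z^d)$ be an $\F$-L\'evy process with L\'evy measure $\nu$. The coordinate $Z^i$ is the cumulative net income of line $i$. Our only standing assumption is that every line can lose money:
\begin{equation}\label{eq:lose}
\PP(Z^i_1<0)>0,\qquad i=1,\dots,d.
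\end{equation}
Given an initial surplus $X_{0^-}=x\in\R_+^d$ and cumulative dividends $D$, the surplus and the time of ruin are
\[
X_t=x+Z_t-D_t,\qquad \tau=\inf\{t\ge0:X_t\notin(0,\infty)^d\}.
\]

\begin{definition}[admissible strategies]
A {\rm strategy of the insurer} is an adapted RCLL process $D$ with non-decreasing coordinates and $D_{0^-}=0$, which is constant after $\tau$ and satisfies $\Delta D_t\le(X_{t^-}+\Delta Z_t)^+$. We write $\calA(x)$ for the set of these strategies.

A {\rm strategy of the adverse player} is a consistent family $\Q$ of probability measures $d\Q=M_t\,d\PP$ on $\calF_t$, $t\ge0$, in which $M$ is a non-negative RCLL martingale with $M_0=1$. We write $\calQ$ for the set of these strategies, and $H_t(\Q)=\E[M_t\ln M_t]$ for the Kullback--Leibler divergence on $\calF_t$. \qed
\end{definition}

A payment at time $\tau$ is allowed, so the solvent lines may distribute their surplus when the insurer is wound up. The adverse player may change the drifts (through the Gaussian part), the claim intensities, the claim sizes, and the dependence between claims, in a path-dependent way.

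\medskip\noindent{\bf Payoff and value.}
Fix $\kap>0$. For $\vr>0$, define
\begin{equation}\label{eq:J}
J(x,D,\Q)=\int_0^\infty\vr e^{-\vr t}\Big(\E^\Q\tot{D_t}+\frac1\kap H_t(\Q)\Big)dt,\qquad
V(x;\vr)=\sup_{D\in\calA(x)}\,\inf_{\Q\in\calQ}J(x,D,\Q).
\end{equation}
By Fubini's theorem, the first term of $J$ is the expected value of $\int_{[0,\tau]}e^{-\vr t}d\tot{D_t}$. The second is the penalty used in \cite{CCY}. Note that $H_t(\Q)$ is non-negative and non-decreasing in $t$.

\begin{remark}\label{rem:source}
For $d=1$ and $Z_t=mt+\sigma W_t$, this is the game of \cite{CCY} with zero running reward, except that \cite{CCY} imposes Novikov's condition on $\Q$. Our lower bounds hold against all of $\calQ$. In the Brownian case, our upper bounds use only measures with bounded Girsanov kernels. Hence, all of our bounds apply to the value function of \cite{CCY}. \qed
\end{remark}

\begin{remark}
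The sum of $N$ independent copies of $Z$ has the law of $(Z_{Nt})_{t\ge0}$. By a change of time in \eqref{eq:J}, the game for the latter process has the value $V(x;\vr/N)$. Thus, our results describe a portfolio of $N$ policies, with errors of order $\ln N$ or $\ln^2N$ for values of order $N$. \qed
\end{remark}

\section{Solution of the game for small discount rates}\label{sec_3}

Throughout, $C$ denotes a constant that depends only on $\kap$ and the law of $Z$, and that may vary between occurrences. The meaning of ``small $\vr$'' depends on the same data.

\subsection{The capital curve and the weakest-line strategy}

Define
\[
\Lambda(\eta)=\ln\E\big[e^{-\eta\cdot Z_1}\big]\in(-\infty,\infty],\quad\eta\in\R_+^d,\qquad a=-\frac{\Lambda(\kap\one)}{\kap},\qquad \Lambda_i(\theta)=\Lambda(\kap\one+\theta e_i).
\]
The function $\Lambda$ is convex and lower semicontinuous, and $\Lambda_i(\theta)\to\infty$ as $\theta\to\infty$ by \eqref{eq:lose}. The number $a$ is the rate of total income, adjusted for ambiguity. When $a>0$, we may therefore set
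\begin{equation}\label{eq:theta}
\theta_i(y)=\max\{\theta\ge0:\Lambda_i(\theta)\le-\kap y\},\qquad y\le a.
\end{equation}
We invoke the following conditions only where stated. The second implies the first.

\begin{assumption}\label{as:viable}
We have $a>0$, and for every $i$ there is $\theta>0$ with $\Lambda_i(\theta)<\infty$. \qed
\end{assumption}

\begin{assumption}[Cram\'er's condition]\label{as:cramer}
We have $a>0$, and for every $i$ there is $R_i>0$ with $0<\Lambda_i(R_i)<\infty$. \qed
\end{assumption}

Suppose that Assumption \ref{as:viable} holds. By convexity, $\theta_i(y)>0$ for $y<a$. Define $S$ on $[0,a)$, and define $w$ and the \emph{capital curve} $b=(b_1,\dots,b_d)$ on $[0,a]$, by
\begin{equation}\label{eq:curve}
S(y)=1+\sum_{j=1}^d\frac{\kap}{\theta_j(y)},\qquad w(y)=\int_0^y\frac{du}{S(u)},\qquad b_i(y)=\int_0^y\frac{\kap}{\theta_i(u)}\,dw(u).
\end{equation}
The functions $w$ and $b_i$ are continuous and strictly increasing, and $w(y)+\tot{b(y)}=y$. For $x\in\R_+^d$, let
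\begin{equation}\label{eq:G}
\begin{gathered}
I(x)=\max\{y\in[0,a]:b(y)\le x\},\qquad G(x)=w(I(x)),\\
\delta(x)=\tot{x-b(I(x))},\qquad \bar V(x)=\tot{x}+\frac{G(\vr x)}{\vr}.
\end{gathered}
\end{equation}
Thus, $I$ is the position of the weakest line on the curve, and $\delta\ge0$ is the capital held in excess of that point. Observe that
\begin{equation}\label{eq:identity}
\vr\bar V(x)=I(\vr x)+\delta(\vr x).
\end{equation}

\begin{remark}
The motivation for \eqref{eq:curve} is as follows. Formally, for small $\vr$, the Hamilton--Jacobi--Bellman equation in the no-dividend region becomes $\Lambda(\kap\nabla V)+\kap\vr V=0$. If $\vr V=y$ and only line $i$ is under threat, then capital in the other lines has marginal value $1$, and the equation gives the marginal value $1+\theta_i(y)/\kap$ to capital in line $i$. On the curve $b$, all $d$ threats are equally harmful. For example, if $Z$ is a Brownian motion with drift $m$ and covariance matrix $\Sigma$, then
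\begin{equation}\label{eq:thetaBM}
\theta_i(y)=\frac{\tilde m_i+\sqrt{\tilde m_i^2+2\kap\Sigma_{ii}(a-y)}}{\Sigma_{ii}},\qquad \tilde m=m-\kap\Sigma\one,\qquad a=\tot{m}-\frac\kap2\,\one\cdot\Sigma\one.
\end{equation}
\end{remark}

A random surplus cannot be held exactly on the curve without a large loss. We therefore leave a buffer above the curve, and we correct the curve for the cost of that buffer. Let
\[
L=12\ln(1/\vr).
\]
By Lemma \ref{lem:curve} below, $(a-y)/S(y)$ decreases continuously and strictly to $0$ as $y\uparrow a$. Hence, for small $\vr$, there is a unique $y_*\in(0,a)$ such that
\begin{equation}\label{eq:ystar}
\frac{a-y_*}{S(y_*)}=\frac{4\vr L}{\kap}.
\end{equation}
For $y\in[0,y_*]$, define
\begin{equation}\label{eq:hat}
\hat w(y)=\frac{w(y)}{\vr}-\frac{2L}{\kap}\ln\frac{S(y)}{S(0)},\qquad
\hat b_i(y)=\int_0^y\frac{\kap}{\theta_i(u)}\,d\hat w(u),\qquad
B_i(y)=\hat b_i(y)+\frac{L}{\theta_i(y)}.
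\end{equation}
In what follows, primes denote right derivatives.

\begin{lemma}\label{lem:curve}
Under Assumption \ref{as:viable}, each $\theta_i$ is non-increasing, concave, and locally Lipschitz on $[0,a)$. For small $\vr$, the function $\hat w$ is concave, and on $[0,y_*]$,
\begin{equation}\label{eq:hatprop}
\frac{1}{2\vr S(y)}\le\hat w'(y)\le\frac1{\vr S(y)},\qquad
\hat w(y)+\tot{B(y)}=\frac y\vr-\frac L\kap\big(S(y)+1-2S(0)\big).
\end{equation}
\end{lemma}

\begin{proof}
The set $\{(y,\theta):\theta\ge0,\ \Lambda_i(\theta)+\kap y\le0\}$ is convex. Hence, the non-increasing function $\theta_i$ is concave on $(-\infty,a]$, and so it is locally Lipschitz on $(-\infty,a)$. Concavity and positivity give $-\theta_i'(y)\le\theta_i(y)/(a-y)$. It follows that $S$ is non-decreasing and convex, with $S'(y)\le S(y)/(a-y)$. By \eqref{eq:ystar}, we have $0\le2\vr LS'/\kap\le1/2$ on $[0,y_*]$. Therefore,
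\[
\hat w'=\frac1{\vr S}\Big(1-\frac{2\vr L}{\kap}S'\Big)
\]
is a product of two positive non-increasing functions, and it satisfies the stated bounds. Finally,
\[
\hat w(y)+\tot{\hat b(y)}=\int_0^yS\,d\hat w=\frac y\vr-\frac{2L}\kap\big(S(y)-S(0)\big),\qquad \tot{B(y)-\hat b(y)}=\frac L\kap\big(S(y)-1\big).\qedhere
\]
\end{proof}

For $x\in\R^d_+$, let $\hat I(x)=\max\{y\in[0,y_*]:\hat b(y)\le x\}$, and define
\[
\Pi(x)=x\wedge B(\hat I(x)),\qquad
\calC=\big\{x\in(0,\infty)^d:x_j<B_j(\hat I(x))+1\text{ for all }j\big\}.
\]

\begin{definition}\label{def:strategy}
The {\rm weakest-line strategy} $D^*$ acts as follows on the pre-dividend surplus $z=X_{t^-}+\Delta Z_t$, for $t\ge0$. If $z\in\calC$, it pays nothing. If $z\in(0,\infty)^d\setminus\calC$, it pays $z-\Pi(z)$. If $z\notin(0,\infty)^d$, it pays $z^+$ and stops. \qed
\end{definition}

This strategy is admissible. Indeed, $x\mapsto B(\hat I(x))$ is bounded and uniformly continuous, so $\calC$ is bounded and open. Because $\hat b(\hat I(z))\le\Pi(z)\le z$, we have $\hat I(\Pi(z))=\hat I(z)$. Thus, for $z\in(0,\infty)^d$, the point $\Pi(z)$ lies in $\calC$, and its distance from $(0,\infty)^d\setminus\calC$ is bounded below independently of $z$. Since $Z$ is RCLL, the payment times do not accumulate.

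\subsection{The value function}

Under Assumption \ref{as:viable}, set
\[
p=1\quad\text{if $\theta_i(a)>0$ for every $i$},\qquad p=2\quad\text{otherwise}.
\]
In the Brownian example \eqref{eq:thetaBM}, $p=1$ means that every $\tilde m_i$ is positive.

\begin{theorem}\label{thm_main}
Let $Z$ be a L\'evy process in $\R^d$ that satisfies \eqref{eq:lose}, and let $\kap>0$.
\begin{enumerate}
\item[$(1)$] Define $G$ by \eqref{eq:G} if Assumption \ref{as:viable} holds, and set $G\equiv0$ otherwise. Then,
\[
\lim_{\vr\to0^+}\vr V(x/\vr;\vr)=\tot{x}+G(x),\qquad x\in\R^d_+.
\]
The limit is attained by $D^*$ in the first case, and by paying out all surplus at time $0$ in the second.

\item[$(2)$] Under Assumption \ref{as:cramer}, for small $\vr$ and all $x\in\R_+^d$,
\[
\bar V(x)-C\ln^p(1/\vr)\le\inf_{\Q\in\calQ}J(x,D^*,\Q)\le V(x;\vr)\le\bar V(x)+C\ln(1/\vr).
\]
If, in addition, no coordinate of $Z$ has downward jumps, then $V(x;\vr)\le\bar V(x)$ for every $\vr>0$.

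\item[$(3)$] Under Assumption \ref{as:cramer}, for small $\vr$, all $x\in\R^d_+$, and every $D\in\calA(x)$, there is $\Q\in\calQ$ such that
\[
J(x,D,\Q)\le\bar V(x)+C\ln(1/\vr)-\sum_{k=1}^\infty e^{-\vr k}\,\E^{\Q}\big[\delta(\vr X_k);\,\tau>k\big].
\]
\end{enumerate}
\end{theorem}

By parts (2) and (3), every nearly optimal strategy keeps $\vr X$ near the capital curve, in discounted mean, under a nearly optimal response of the adverse player. We derive the theorem from three propositions, which we prove in Section \ref{sec:proofs}.

The first gives the upper bound. To limit the deficit at ruin, we let the adverse player suppress large claims. For $K>0$, let $A_K=\{z\in\R^d:\min_jz_j<-K\}$ and
\[
\Lambda^K(\eta)=\ln\E\big[e^{-\eta\cdot Z_1};\ \Delta Z_s\notin A_K\text{ for all }s\le1\big],\qquad\eta\in\R^d_+.
\]
Recall that $\Lambda(\eta)<\infty$ if and only if $\int_{|z|>1}e^{-\eta\cdot z}\nu(dz)<\infty$; see Sato \cite[Theorem 25.17]{Sato}. The jumps in $A_K$ form a compound Poisson process that is independent of the rest of $Z$. Therefore, $\Lambda^K$ is finite, $\Lambda^K\uparrow\Lambda$ as $K\to\infty$, and
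\begin{equation}\label{eq:LK}
\Lambda^K(\eta)=\Lambda(\eta)-\int_{A_K}e^{-\eta\cdot z}\,\nu(dz)\qquad\text{if }\Lambda(\eta)<\infty.
\end{equation}
By a \emph{profile} we mean any number $a\ge0$ together with any non-increasing functions $\theta_i:[0,a)\to(0,\infty)$. Formulas \eqref{eq:curve}--\eqref{eq:identity} make sense for every profile. If $a=0$, then $G\equiv0$, and we read $\theta_i(0)$ as $0$.

\begin{proposition}\label{prop_upper}
Let $K,h,\vr>0$ and $\ep\ge0$. Suppose that a profile satisfies
\begin{equation}\label{eq:profile}
\Lambda^K(\kap\one)\ge-\kap(a+\ep),\qquad\Lambda^K(\kap\one+\theta_i(y)e_i)\ge-\kap(y+\ep),\quad 0\le y<a,\ 1\le i\le d.
\end{equation}
Set $K'=K(d+\max_i\theta_i(0)/\kap)$. Then, for every $D\in\calA(x)$, there is $\Q\in\calQ$ such that
\begin{equation}\label{eq:upper}
J(x,D,\Q)+h\sum_{k=1}^\infty e^{-\vr kh}\,\E^\Q\big[\delta(\vr X_{kh});\,\tau>kh\big]\le\tot{x}+\frac{\E[G(\vr X_0)]+\ep}{\vr}+h(a+\ep)+K'.
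\end{equation}
\end{proposition}

The next two propositions give the lower bound.

\begin{proposition}\label{prop_sub}
Suppose that Assumption \ref{as:viable} holds and that $\vr$ is small. There is a finite, non-zero measure $\Gamma$, carried by a bounded subset of $\R^d_+$ on which $\Lambda$ is bounded, such that the functions
\[
\phi(x)=-\frac1\kap\ln\int e^{-\eta\cdot x}\,\Gamma(d\eta),\qquad\lambda(x)=e^{\kap\phi(x)}\int\Lambda(\eta)e^{-\eta\cdot x}\,\Gamma(d\eta),\qquad x\in\R^d,
\]
have the following properties:
\begin{enumerate}
\item[(i)] $\lambda(x)+\kap\vr\phi(x)\le0$ and $\vr\phi(x)\le a$ for $x\in\calC$;
\item[(ii)] $\phi(x)\le\phi(\Pi(x))+\tot{x-\Pi(x)}+\vr$ for $x\in(0,\infty)^d$;
\item[(iii)] $\phi(x)\le\tot{x^+}$ for $x\notin(0,\infty)^d$;
\item[(iv)] $\phi(x)\ge\bar V(x)-C\ln^p(1/\vr)$ for $x\in\R^d_+$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop_ver}
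In the setting of Proposition \ref{prop_sub},
\[
J(x,D^*,\Q)\ge\phi(x)-a-\vr,\qquad x\in\R^d_+,\ \Q\in\calQ.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Under Assumption \ref{as:viable}, Propositions \ref{prop_sub} and \ref{prop_ver} give the lower bounds in (1) and (2). Paying out all surplus at time $0$ always guarantees $\tot{x}$. It remains to prove the upper bounds. In applying \eqref{eq:upper}, we use that $G(\vr X_0)\le G(\vr x)$.

\smallskip
\emph{Parts $(2)$ and $(3)$.} Under Assumption \ref{as:cramer}, convexity gives $\theta_i(0)<R_i$ and $\Lambda_i(\theta_i(y))=-\kap y$ on $[0,a)$. Moreover, $\Lambda$ is finite on the convex hull of $\kap\one$ and the points $\kap\one+R_je_j$. For some $\gamma>0$, this hull contains $\eta+\gamma e_j$ for every $j$ and every $\eta=\kap\one+\theta e_i$ with $0\le\theta\le\theta_i(0)$. For such $\eta$ and for $K\ge1$,
\[
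\int_{A_K}e^{-\eta\cdot z}\,\nu(dz)\le e^{-\gamma K}\sum_{j=1}^d\int_{|z|>1}e^{-(\eta+\gamma e_j)\cdot z}\,\nu(dz)\le Ce^{-\gamma K}.
\]
The constant is uniform in $\theta$ because the integrals are convex in $\theta$. By \eqref{eq:LK}, condition \eqref{eq:profile} holds with $K=\gamma^{-1}\ln(1/\vr)$ and $\ep=C\vr$. Proposition \ref{prop_upper} with $h=1$ now yields (3), and hence the upper bound in (2). If there are no downward jumps, then $\Lambda^K=\Lambda$, so we may take $\ep=0$ and let $K,h\to0^+$.

\smallskip
\emph{Part $(1)$.} By \eqref{eq:lose}, for large $K$ we have $\Lambda^K(\kap\one+\theta e_i)\to\infty$ as $\theta\to\infty$. Let $a^K=(-\Lambda^K(\kap\one)/\kap)^+$, and define $\theta^K_i$ on $[0,a^K)$ by \eqref{eq:theta} with $\Lambda^K$ in place of $\Lambda$. Since $\Lambda^K$ is finite and continuous, this profile satisfies \eqref{eq:profile} with $\ep=0$. We mark the associated functions by a superscript $K$. Proposition \ref{prop_upper} gives
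\[
\limsup_{\vr\to0^+}\vr V(x/\vr;\vr)\le\tot{x}+G^K(x),
\]
so it suffices to show that $\limsup_{K\to\infty}G^K(x)\le G(x)$.

If $a\le0$, then $G^K\le a^K\to0$. If $a>0$, then $a^K\downarrow a$ and $\theta_i^K\downarrow\theta_i$ on $[0,a)$, because $\Lambda^K\uparrow\Lambda$. Also,
\begin{equation}\label{eq:GK}
G^K(x)\le a^K-a+\int_0^a\frac{dy}{S^K(y)}.
\end{equation}
If Assumption \ref{as:viable} fails, then some $\theta_i$ vanishes identically, and the right side of \eqref{eq:GK} tends to $0$. If it holds, then $w^K\to w$ and $b^K\to b$ on $[0,a]$ by bounded convergence, and \eqref{eq:GK} settles the case $I(x)=a$. In the remaining case, take $y\in(I(x),a)$. Then, $b_i(y)>x_i$ for some $i$, so $G^K(x)\le w^K(y)$ for large $K$. We let $K\to\infty$ and then $y\downarrow I(x)$.
\end{proof}

\subsection{Proofs of Propositions \ref{prop_upper}--\ref{prop_ver}}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop_upper}]
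\emph{Step 1: Supporting hyperplanes.} Because $\theta_i$ is non-increasing, for $y\in[0,a)$ and $v\in[0,a]$ we have
\begin{equation}\label{eq:support}
w(y)+\frac{\theta_i(y)}\kap\big(b_i(v)-b_i(y)\big)-w(v)=\int_v^y\Big(1-\frac{\theta_i(y)}{\theta_i(u)}\Big)dw(u)\ge0.
\end{equation}
Let $z\in(0,\infty)^d$ and $y=I(\vr z)$. If $y=a$, set $\eta(z)=\kap\one$. Otherwise, let $i$ be the first index with $\vr z_i=b_i(y)$, and set $\eta(z)=\kap\one+\theta_i(y)e_i$. Define
\[
T_z(z')=\bar V(z)+\frac1\kap\,\eta(z)\cdot(z'-z),\qquad z'\in\R^d.
\]
By $G\le w(a)$ in the first case, and by \eqref{eq:support} with $v=I(\vr z')$ in the second, $T_z\ge\bar V$ on $\R^d_+$. In particular, $T_z(0)\ge0$, so $T_z(z')\ge\eta(z)\cdot z'/\kap$. Hence,
\begin{equation}\label{eq:T}
T_z(z')\ge\bar V(z')\quad\text{if }z'\ge0,\qquad T_z(z')\ge-K'\quad\text{if }z'\ge-K\one.
\end{equation}

\smallskip
\emph{Step 2: The response of the adverse player.} Let $t_k=kh$ and $M_0=1$. On $\{\tau>t_k\}$, put $\eta_k=\eta(X_{t_k})$ and, for $t_k<t\le t_{k+1}\wedge\tau$,
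\[
M_t=M_{t_k}\exp\big\{-\eta_k\cdot(Z_t-Z_{t_k})-(t-t_k)\Lambda^K(\eta_k)\big\}\,1_{\{\Delta Z_s\notin A_K\text{ for all }s\in(t_k,t]\}}.
\]
Keep $M$ constant after $\tau$. By the independence of increments and optional stopping, $M$ is a martingale. Let $\Q$ be the corresponding strategy. Under $\Q$, no jump in $A_K$ occurs up to time $\tau$, so admissibility of $D$ gives $X_\tau\ge-K\one$.

\smallskip
\emph{Step 3: One period.} Set
\[
Y_k=\bar V(X_{t_k})1_{\{\tau>t_k\}},\qquad\delta_k=\delta(\vr X_{t_k})1_{\{\tau>t_k\}},\qquad
\zeta_k=\tot{D_{t_{k+1}}-D_{t_k}}+\frac1\kap\ln\frac{M_{t_{k+1}}}{M_{t_k}}.
\]
On $\{\tau>t_k\}$, write $s=t_{k+1}\wedge\tau$. By \eqref{eq:T}, $\eta_k\ge\kap\one$, and \eqref{eq:profile}, we have $\Q$-a.s.
\begin{align*}
Y_{k+1}-K'1_{\{t_k<\tau\le t_{k+1}\}}\le T_{X_{t_k}}(X_s)
&\le Y_k+\frac1\kap\,\eta_k\cdot(Z_s-Z_{t_k})-\tot{D_s-D_{t_k}}\\
&\le Y_k-\zeta_k+h\big(I(\vr X_{t_k})+\ep\big).
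\end{align*}
By \eqref{eq:identity}, this becomes
\begin{equation}\label{eq:period}
\zeta_k+h\delta_k\le(1+\vr h)Y_k-Y_{k+1}+h\ep+K'1_{\{t_k<\tau\le t_{k+1}\}},
\end{equation}
which also holds trivially on $\{\tau\le t_k\}$.

\smallskip
\emph{Step 4: Summation.} Let $q=e^{-\vr h}$. We multiply \eqref{eq:period} by $q^k$ and sum. We use $Y_k\ge0$, $q(1+\vr h)\le1$, $\vr Y_0-\delta_0\le a$, and $h/(1-q)\le h+1/\vr$ to obtain
\begin{equation}\label{eq:sum}
\sum_{k=0}^{n}q^k\zeta_k+h\sum_{k=1}^{n}q^k\delta_k\le Y_0+h(a+\ep)+\frac\ep\vr+K'.
\end{equation}
The negative part of $\ln(M_{t_{k+1}}/M_{t_k})$ is $\Q$-integrable, because $u\ln u\ge-1/e$. Together with \eqref{eq:sum}, this shows that all terms are $\Q$-integrable. The function $g(t)=\E^\Q\tot{D_t}+H_t(\Q)/\kap$ is non-decreasing, and $g(t_{k+1})-g(t_k)=\E^\Q[\zeta_k]$. Consequently,
\[
J(x,D,\Q)\le\sum_{k=0}^\infty(q^k-q^{k+1})g(t_{k+1})=\E\tot{D_0}+\sum_{k=0}^\infty q^k\,\E^\Q[\zeta_k].
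\]
Finally, $\tot{D_0}+Y_0\le\tot{x}+G(\vr X_0)/\vr$. Taking expectations in \eqref{eq:sum} and letting $n\to\infty$ proves \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_sub}]
Write $\hat G(x)=\hat w(\hat I(x))$ and $\hat w_*=\hat w(y_*)$. Note that $\hat w_*\le a/\vr$.

\smallskip
\emph{Step 1: The mixture.} For $1\le i\le d$, define affine functions on $\R^d$, indexed by $y\in[0,y_*]$, and a measure on $[0,y_*]$, by
\[
\ell_{i,y}(x)=\hat w(y)+\frac{\theta_i(y)}\kap\big(x_i-\hat b_i(y)\big),\qquad
\mu_i(dy)=-\frac{\theta_i'(y)}{\theta_i(y)}\,dy+(\text{unit mass at }y_*).
\]
We add an index $i=0$, for which $\ell_{0,y}\equiv\hat w(y)$ and $\mu_0$ is the mass $d$ at $y_*$. Set
\[
U(x)=\sum_{i=0}^d\int e^{-\kap\ell_{i,y}(x)}\mu_i(dy),\qquad\Phi(x)=-\frac1\kap\ln U(x),\qquad
\phi(x)=\tot{x}+\Phi(x)-\frac{2LS(0)}\kap-d.
\]
Then, $\phi$ has the required form. The term $(i,y)$ corresponds to $\eta=\kap\one+\theta_i(y)e_i$ if $i\ge1$, and to $\eta=\kap\one$ if $i=0$. In both cases, $\Lambda(\eta)\le-\kap y$. The function $\Lambda$ is bounded on these points, because $\Lambda_i$ is finite and convex on $[0,\theta_i(0)]$. Let $\pi_x$ be the probability measure $e^{-\kap\ell_{i,y}(x)}\mu_i(dy)/U(x)$ on pairs $(i,y)$. Then,
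\begin{equation}\label{eq:lambda}
\lambda(x)\le-\kap\,\bar y(x),\qquad\text{in which }\ \bar y(x):=\int y\,d\pi_x.
\end{equation}
By \eqref{eq:ystar}, $\kap/\theta_i(y_*)\le S(y_*)\le C/\vr$. Hence, the total mass of the measures $\mu_i$ satisfies
\[
|\mu|=2d+\sum_{i=1}^d\ln\frac{\theta_i(0)}{\theta_i(y_*)}\le CL.
\]

\smallskip
\emph{Step 2: Comparison of $\Phi$ with $\hat G$.} As in \eqref{eq:support}, for $i\ge1$ and $y,v\in[0,y_*]$,
\begin{equation}\label{eq:support2}
\ell_{i,y}(\hat b(v))-\hat w(v)=\int_v^y\Big(1-\frac{\theta_i(y)}{\theta_i(u)}\Big)d\hat w(u)\ge0.
\end{equation}
Let $x\in\R^d_+$ and $v=\hat I(x)$. Since $x\ge\hat b(v)$ and $\hat w_*\ge\hat G(x)$, we obtain
\begin{equation}\label{eq:ellG}
\ell_{i,y}(x)\ge\hat G(x)\qquad\text{for $\mu_i$-a.e.\ $y$ and $0\le i\le d$}.
\end{equation}
We claim that
\begin{equation}\label{eq:U}
\vr e^{-\kap a}e^{-\kap\hat G(x)}\le U(x)\le|\mu|\,e^{-\kap\hat G(x)}.
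\end{equation}
The second inequality follows from \eqref{eq:ellG}. If $v=y_*$, the term $i=0$ gives the first. If $v<y_*$, then $x_i=\hat b_i(v)$ for some $i$. The set of $y\in[v,y_*]$ with $\ln(\theta_i(v)/\theta_i(y))\le\vr$ either contains the atom $y_*$ or has $\mu_i$-measure exactly $\vr$. On this set, the integrand in \eqref{eq:support2} is at most $\vr$, so $\ell_{i,y}(x)-\hat G(x)\le\vr\hat w_*\le a$. This proves \eqref{eq:U}. In particular, for small $\vr$,
\begin{equation}\label{eq:Phi}
|\Phi(x)-\hat G(x)|\le L/\kap,\qquad x\in\R^d_+.
\end{equation}

\smallskip
\emph{Step 3: Proof of {\rm(i)}.} Fix $i\ge1$. By the definition of $\hat b_i$, for a.e.\ $y$,
\[
\frac{\partial}{\partial y}\,\ell_{i,y}(x)=\frac{\theta_i'(y)}{\kap}\big(x_i-\hat b_i(y)\big)=\frac{\theta_i'(y)}{\theta_i(y)}\big(\ell_{i,y}(x)-\hat w(y)\big).
\]
This identity is the reason for our choice of $\mu_i$. With $s=\kap(\ell_{i,y_*}(x)-\hat w_*)$, it gives
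\begin{align*}
\int\kap\big(\ell_{i,y}(x)-\hat w(y)\big)e^{-\kap\ell_{i,y}(x)}\mu_i(dy)
&=\int_0^{y_*}\frac{\partial}{\partial y}e^{-\kap\ell_{i,y}(x)}\,dy+se^{-\kap\ell_{i,y_*}(x)}\\
&\le(1+s)e^{-s}e^{-\kap\hat w_*}\le e^{-\kap\hat w_*}.
\end{align*}
The corresponding integral for $i=0$ vanishes, and $U(x)\ge de^{-\kap\hat w_*}$. Summing over $i$, we get
\[
\int\big(\ell_{i,y}(x)-\hat w(y)\big)\,d\pi_x\le\frac1\kap.
\]
Now let $x\in\calC$ and $v=\hat I(x)$. By the concavity of $\hat w$ and by \eqref{eq:ellG},
\[
\hat w(\bar y(x))\ge\int\hat w(y)\,d\pi_x\ge\hat w(v)-\frac1\kap.
\]
Because $\hat w'\ge1/(2\vr S(v))$ on $[0,v]$, it follows that
\begin{equation}\label{eq:ybar}
\bar y(x)\ge v-\frac{2\vr}\kap S(v).
\end{equation}
On the other hand, $\tot{x}\le\tot{B(v)}+d$. Hence, \eqref{eq:Phi} and the identity in \eqref{eq:hatprop} give
\[
\phi(x)\le\tot{B(v)}+\hat w(v)+\frac L\kap-\frac{2LS(0)}\kap=\frac v\vr-\frac L\kap S(v).
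\]
Since $L\ge2$, comparison with \eqref{eq:ybar} shows that $\vr\phi(x)\le\bar y(x)\le a$. With \eqref{eq:lambda}, this proves (i).

\smallskip
\emph{Step 4: Proof of {\rm(ii)}.} Let $x\in(0,\infty)^d$ and $v=\hat I(x)$. We first show that, for $j\ge1$ and $y\in[0,y_*]$,
\begin{equation}\label{eq:buffer}
\kap\big(\ell_{j,y}(B(v))-\hat w(v)\big)=\kap\int_v^y\Big(1-\frac{\theta_j(y)}{\theta_j(u)}\Big)d\hat w(u)+L\,\frac{\theta_j(y)}{\theta_j(v)}\ge\frac L4.
\end{equation}
Both terms are non-negative, so we may assume that $\theta_j(y)<\theta_j(v)/4$. Let $v'=(v+a)/2$. By concavity and positivity, $\theta_j\ge\theta_j(v)/2$ on $[v,v']$. Therefore, $v'<y\le y_*$, and the integrand in \eqref{eq:buffer} is at least $1/2$ on $[v,v']$. By \eqref{eq:hatprop} and \eqref{eq:ystar}, the first term is at least
\[
\frac{\kap(v'-v)}{4\vr S(v')}=\frac{\kap(a-v')}{4\vr S(v')}\ge\frac{\kap(a-y_*)}{4\vr S(y_*)}=L.
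\]
This proves \eqref{eq:buffer}. In passing from $x$ to $\Pi(x)$, each coordinate $j$ that changes is replaced by $B_j(v)$. Hence, by \eqref{eq:buffer}, \eqref{eq:U}, and $e^{-L/4}=\vr^3$,
\[
U(\Pi(x))\le U(x)+|\mu|\vr^3e^{-\kap\hat G(x)}\le\big(1+|\mu|e^{\kap a}\vr^2\big)U(x)\le e^{\kap\vr}U(x)
\]
for small $\vr$. Thus, $\Phi(x)\le\Phi(\Pi(x))+\vr$, which is (ii).

\smallskip
\emph{Step 5: Proofs of {\rm(iii)} and {\rm(iv)}.} If $x\notin(0,\infty)^d$, then $\hat G(x^+)=0$. Since $\Phi$ is non-decreasing, \eqref{eq:Phi} gives $\Phi(x)\le L/\kap$, and (iii) follows from $S(0)\ge1$.

By \eqref{eq:hatprop}, $\hat b\le b/\vr$, so $\hat I(x)\ge I(\vr x)\wedge y_*$ on $\R^d_+$. Also, $w(a)-w(y_*)\le(a-y_*)/S(y_*)=4\vr L/\kap$. Thus, \eqref{eq:hat} gives
\begin{equation}\label{eq:hatG}
\hat G(x)\ge\frac{G(\vr x)}\vr-\frac{2L}\kap\big(2+\ln S(y_*)\big).
\end{equation}
We always have $\ln S(y_*)\le CL$, and $S$ is bounded when $p=1$. Together with \eqref{eq:Phi}, this proves (iv).
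\end{proof}

The last proof is a martingale form of the link between discounted relative entropy and recursive exponential utility; see Skiadas \cite{Ski}.

\begin{proof}[Proof of Proposition \ref{prop_ver}]
\emph{Case 1: $x\in\calC$.} The process $Y_t=\phi(X_t)1_{\{t<\tau\}}$ is bounded, because $X_t\in\calC$ for $t<\tau$. Define
\[
\Xi_t=Y_t+(1+\vr)\tot{D^*_t}-\vr\int_0^tY_s\,ds.
\]
We claim that
\begin{equation}\label{eq:super}
\E\big[e^{-\kap\Xi_t}\big]\le e^{-\kap\phi(x)},\qquad t\ge0.
\end{equation}
Whenever $\Lambda(\eta)<\infty$, the process $e^{-\eta\cdot Z_t}-\Lambda(\eta)\int_0^te^{-\eta\cdot Z_s}ds$ is a martingale. Put $F=e^{-\kap\phi}$ and fix $z\in\R^d$. Integration against $e^{-\eta\cdot z}\,\Gamma(d\eta)$ shows that $F(z+Z_t)-\int_0^t(\lambda F)(z+Z_s)\,ds$ is a martingale. Since $\lambda$ is bounded, integration by parts shows that
\begin{equation}\label{eq:mart}
\frac{F(z+Z_t)}{F(z)}\exp\Big\{-\int_0^t\lambda(z+Z_s)\,ds\Big\}
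\end{equation}
is a positive local martingale, and hence a supermartingale.

Let $\tau_0=0$. Let $\tau_{n+1}$ be the first time after $\tau_n$ at which the pre-dividend surplus is outside $\calC$, with $\tau_{n+1}=\tau$ if $\tau_n=\tau$. On $\{\tau_n<\tau\}$, put $\tilde X_t=X_{\tau_n}+Z_t-Z_{\tau_n}$. For finite $t\in[\tau_n,\tau_{n+1}]$, we have
\begin{equation}\label{eq:between}
\Xi_t-\Xi_{\tau_n}\ge\phi(\tilde X_t)-\phi(X_{\tau_n})+\frac1\kap\int_{\tau_n}^t\lambda(\tilde X_s)\,ds.
\end{equation}
For $t<\tau_{n+1}$, this follows from (i). At $t=\tau_{n+1}<\tau$, the total payment is at least $1$, so the factor $1+\vr$ covers the error $\vr$ in (ii). At $t=\tau_{n+1}=\tau$, we use (iii).

By \eqref{eq:mart}, \eqref{eq:between}, the strong Markov property, and optional stopping, $\E[e^{-\kap\Xi_{t\wedge\tau_n}}]$ is non-increasing in $n$. The payment times do not accumulate, and $\Xi$ is constant after $\tau$. Thus, Fatou's lemma gives \eqref{eq:super}.

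The random variable $\Xi_t$ is bounded below. Therefore, the entropy inequality $\E^\Q[-\kap\Xi_t]\le H_t(\Q)+\ln\E[e^{-\kap\Xi_t}]$ applies, and it yields
\[
\E^\Q[\Xi_t]+\frac1\kap H_t(\Q)\ge\phi(x).
\]
We integrate against $\vr e^{-\vr t}dt$. The two terms that contain $Y$ cancel by Fubini's theorem. Because $H_t(\Q)\ge0$, we obtain $(1+\vr)J(x,D^*,\Q)\ge\phi(x)$. Since $\vr\phi(x)\le a$, it follows that $J(x,D^*,\Q)\ge\phi(x)-a$.

\smallskip
\emph{Case 2: $x\notin\calC$.} If $x\in(0,\infty)^d$, then $D^*$ pays $x-\Pi(x)$ at time $0$ and continues from $\Pi(x)\in\calC$. The claim follows from Case 1 and (ii). Otherwise, $J(x,D^*,\Q)\ge\tot{x}\ge\phi(x)$ by (iii).
\end{proof}

\section{Dependence of the thresholds on ambiguity and on the other lines}\label{sec_4}

We begin with $d=1$. In this case, $D^*$ pays the surplus down to $B(y_*)$ whenever it is at least $B(y_*)+1$. Under Assumption \ref{as:viable}, we have $y_*\to a$ as $\vr\to0^+$, and \eqref{eq:ystar}--\eqref{eq:hatprop} show that $\vr B(y_*)\to a-w(a)=b(a)$. We write $b^*(\kap)=b(a)$ for this limiting threshold.

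\begin{theorem}\label{thm_one}
Let $d=1$. Suppose that $\Lambda(R)=0$ for some $R>0$, and that $\Lambda$ is finite at some point beyond $R$. Let $\kap_0\in(0,R)$ minimize $\Lambda$. If $\kap\ge R$, then $G\equiv0$. If $\kap<R$, then Assumption \ref{as:cramer} holds, and
\begin{equation}\label{eq:bstar}
b^*(\kap)=\int_{\hat\kap}^R\frac{\Lambda'(r)}r\,dr,
\end{equation}
in which $\hat\kap$ is the largest solution of $\Lambda(r)=\Lambda(\kap)$. The function $b^*$ is strictly increasing on $(0,\kap_0]$, is strictly decreasing on $[\kap_0,R)$, and tends to $0$ at both ends.
\end{theorem}

\begin{proof}
By \eqref{eq:lose} and $\Lambda(R)=0$, the variable $Z_1$ is not constant, so $\Lambda$ is strictly convex. Hence, $a>0$ exactly when $\kap<R$, and then Assumption \ref{as:cramer} holds. The function $r(y)=\kap+\theta_1(y)$ solves $\Lambda(r(y))=-\kap y$ and decreases from $R$ to $\hat\kap$ on $[0,a]$. Since $\theta_1S=r$, we have $b(a)=\int_0^a\kap\,dy/r(y)$. The substitution $\kap\,dy=-\Lambda'(r)\,dr$ gives \eqref{eq:bstar}. Finally, $\Lambda'>0$ on $(\kap_0,R]$. As $\kap$ runs over $(0,\kap_0]$, the root $\hat\kap$ decreases from $R$ to $\kap_0$, and $\hat\kap=\kap$ thereafter.
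\end{proof}

Thus, Lundberg's adjustment coefficient $R$ is the level of ambiguity at which liquidation becomes asymptotically optimal.

Next, let $Z_t=mt+\sigma W_t$ with $m,\sigma>0$, so that $\Lambda(r)=\sigma^2r^2/2-mr$ and $R=2m/\sigma^2$. Let $V$ and $\beta_\kap$ be the value function and the optimal threshold of \cite{CCY} with zero running reward. By \cite[Theorem 3.1]{CCY}, $\beta_\kap=0$ for $\kap\ge R$. For $\kap<R$, the same theorem states that $\beta_\kap>0$, that $V$ is concave and of class $C^2$, and that
\begin{equation}\label{eq:CCY}
\frac{\sigma^2}2V''=\vr V+\frac{\Lambda(\kap V')}\kap\quad\text{on }[0,\beta_\kap],\qquad V'=1\quad\text{on }[\beta_\kap,\infty).
\end{equation}
Without ambiguity, the threshold of \cite{AT} can be written as
\begin{equation}\label{eq:beta0}
\beta_0=\frac m\vr\cdot\frac{2u}{\sinh2u},\qquad\text{in which }\ \sinh u=\frac m{\sigma\sqrt{2\vr}}.
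\end{equation}
It is of order $\ln(1/\vr)$. Every $\kap\in(0,R)$ raises this order to $1/\vr$.

\begin{theorem}\label{thm_BM}
Let $0<\kap<R$ and $\alpha=\min\{\kap/R,\,1-\kap/R\}$. Then, $b^*(\kap)=m\big(2\alpha+\ln(1-\alpha)\big)$, and the following hold:
\begin{enumerate}
\item[$(1)$] For every $\vr>0$, $\beta_\kap\ge b^*(\kap)/\vr$. For small $\vr$, $\beta_\kap\le b^*(\kap)/\vr+C\ln^2(1/\vr)$.
\item[$(2)$] If $\vr\sigma^2\le m^2/10$, then $\beta_{R/2}>\beta_0>\beta_R$, so the optimal threshold is not monotone in the ambiguity parameter.
\item[$(3)$] If $\kap<R/2$, there is $c>0$ such that, for small $\vr$ and all $x\ge\beta_\kap$,
\[
c\ln(1/\vr)\le\beta_\kap-\frac{b^*(\kap)}\vr=\bar V(x)-V(x)\le C\ln(1/\vr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The formula for $b^*$ follows from \eqref{eq:bstar}, because $\hat\kap=R(1-\alpha)$. Write $\beta=\beta_\kap$. Evaluating \eqref{eq:CCY} at $\beta$ gives $V(\beta)=a/\vr$. Since $a=w(a)+b^*(\kap)$,
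\begin{equation}\label{eq:Delta}
V(x)-x=\frac{w(a)}\vr-\Delta\quad\text{for }x\ge\beta,\qquad\text{in which }\ \Delta:=\beta-\frac{b^*(\kap)}\vr.
\end{equation}
For $x\ge b^*(\kap)/\vr$, we have $\bar V(x)-x=w(a)/\vr$. Thus, (1) follows from Theorem \ref{thm_main}(2) and Remark \ref{rem:source}. If $\kap<R/2$, then $\theta_1(a)=R-2\kap>0$, and the same argument gives the equality and the upper bound in (3).

Under the condition in (2), $\sinh u\ge\sqrt5$ in \eqref{eq:beta0}. Because $2u/\sinh2u$ is decreasing,
\[
\frac{\vr\beta_0}m\le\frac{\ln(\sqrt5+\sqrt6)}{\sqrt{30}}<0.29<1-\ln2\le\frac{\vr\beta_{R/2}}m,
\]
in which the last inequality is (1). This proves (2).

It remains to prove the lower bound in (3). Set $\gamma=4m/\sigma^2$ and $s_0=\gamma^{-1}\ln(1/\vr)$. By (1), $s_0\le\beta\wedge(m/\vr)$ for small $\vr$. The function $\psi(s)=V'(\beta-s)-1$ is non-decreasing, with $\psi(0)=0$. By \eqref{eq:CCY} and $\Lambda'\ge-m$, on $[0,s_0]$ we have
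\[
\frac{\sigma^2}2\psi'(s)=\vr\big(V(\beta)-V(\beta-s)\big)-\frac{\Lambda(\kap+\kap\psi(s))-\Lambda(\kap)}\kap\le\vr s\big(1+\psi(s)\big)+m\psi(s).
\]
Hence, $\psi'(s)\le\gamma\psi(s)+2\vr s/\sigma^2$. By Gr\"onwall's inequality, $\psi(s)\le C\vr e^{\gamma s}$, so $\int_0^{s_0}\psi(s)\,ds\le C$. If $\Delta\ge s_0$, we are done. Otherwise, we use \eqref{eq:Delta}, $V\le\bar V$, and $G'\ge\theta_1(a)/\kap$ on $[0,b^*(\kap))$ to obtain
\[
\frac{w(a)}\vr-\Delta-C\le V(\beta-s_0)-(\beta-s_0)\le\frac{G\big(b^*(\kap)-\vr(s_0-\Delta)\big)}\vr\le\frac{w(a)}\vr-\frac{\theta_1(a)}\kap(s_0-\Delta).
\]
Therefore, $\Delta\ge\theta_1(a)s_0/(\kap+\theta_1(a))-C$, which completes the proof.
\end{proof}

\begin{remark}
The abstract of the September 2021 preprint of \cite{CCY} mentions monotonicity of the threshold in $\kap$. The theorems of that preprint, and the abstract of the journal version, assert only its continuity. Part $(2)$ shows that monotonicity can fail. \qed
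\end{remark}

For $d\ge2$, the obvious analogue of the strategy of \cite{CCY} gives each line its own threshold. We say that $D$ has \emph{constant thresholds} if there are $\beta^1,\dots,\beta^d\in[0,\infty]$ such that $D^i_t=\sup_{s\le t}(x_i+Z^i_s-\beta^i)^+$ until one of the reflected coordinates reaches zero, at which time the remaining surplus is paid. The last theorem shows that such strategies do not suffice, even when the lines are independent.

\begin{theorem}\label{thm_const}
Let $d\ge2$, and let $Z^1,\dots,Z^d$ be independent Brownian motions with drifts $m_i$ and variances $\sigma_i^2>0$ such that $m_i>\kap\sigma_i^2$ for all $i$. Fix $y_0\in(0,a)$, and let $x=b(y_0)/\vr$. There are $c,\vr_0>0$ such that, for $\vr<\vr_0$, every $D\in\calA(x)$ with constant thresholds satisfies
\[
\inf_{\Q\in\calQ}J(x,D,\Q)\le V(x;\vr)-c/\vr.
\]
\end{theorem}

\begin{proof}
Suppose not. By Theorem \ref{thm_main}, along some sequence $\vr\to0^+$, there are strategies with constant thresholds that guarantee $\bar V(x)-o(1/\vr)$. By \eqref{eq:upper}, $G(\vr X_0)\to w(y_0)$. Since $X_0\le x$, this forces $\vr X_0\to b(y_0)$.

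We now let the adverse player attack line $1$ only. Replace $I$ in \eqref{eq:G} by
\[
I_1(z)=\max\{y\in[0,a]:b_1(y)\le z_1\},
\]
so that $\delta$ is replaced by $\delta_1(z)=\tot{z-b(I_1(z))}\ge-a$. This does not change $\bar V(x)$, and \eqref{eq:identity} and \eqref{eq:T} remain true. The proof of Proposition \ref{prop_upper} needs only that $\delta$ is bounded below. With $h=1$, $\ep=0$, and $K\to0^+$, it gives $\Q$ such that
\[
J(x,D,\Q)+\sum_{k=1}^\infty e^{-\vr k}\,\E^\Q\big[\delta_1(\vr X_k);\,\tau>k\big]\le\bar V(x)+a.
\]
To reach a contradiction, we show that $\vr$ times this sum has a positive lower limit.

Under $\Q$, until time $\tau$, each $Z^j$ with $j\ge2$ has drift $\tilde m_j=m_j-\kap\sigma_j^2>0$. The drift of $Z^1$ is bounded. By \eqref{eq:thetaBM}, it is at most $-\tilde m_1$ in every period that begins with $I_1(\vr X_k)<a$. Fix $T\ge1$. With $\Q$-probability tending to one, the martingale parts of all the $Z^j$ are bounded by $\vr^{-3/4}$ on $[0,T/\vr]$. We work on this event.

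Because the drifts are bounded and $\beta^j\ge X^j_0$, there is $t_0\in(0,1)$, independent of $T$, such that $\tau>t_0/\vr$ for small $\vr$. For integers $k\le T/\vr$ with $k<\tau$, we have, uniformly in $k$,
\[
\vr X^1_k\le b_1(y_0)-\tilde m_1\vr k+\vr^{1/4},\qquad\vr X^j_k\ge b_j(y_0)-o(1),\quad j\ge2.
\]
The first inequality follows by induction on $k$, since $b_1(y_0)+\vr^{1/4}<b_1(a)$. The second holds because $X^j$ has positive drift and is reflected only at a level $\beta^j\ge X_0^j$. Therefore,
\[
\delta_1(\vr X_k)\ge\sum_{j=2}^d\big(b_j(y_0)-b_j(I_1(\vr X_k))\big)-o(1).
\]
The right side is at least $-o(1)$ for all such $k$. When $t_0/2\le\vr k\le t_0$, it is at least a constant $c_1>0$ that does not depend on $T$. Using $\delta_1\ge-a$ off the event and after time $T/\vr$, we conclude that
\[
\liminf_{\vr\to0^+}\;\vr\sum_{k=1}^\infty e^{-\vr k}\,\E^\Q\big[\delta_1(\vr X_k);\,\tau>k\big]\ge c_1\big(e^{-t_0/2}-e^{-t_0}\big)-ae^{-T},
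\]
which is positive for large $T$.
\end{proof}

\end{document}
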